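\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\B{\operatorname{B}}
\def\nnz{\operatorname{nnz}}
\def\supp{\operatorname{supp}}
\def\rank{\operatorname{rank}}
\def\diag{\operatorname{diag}}
\def\t{\theta}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Minimum fill in Gaussian elimination on random butterfly matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random butterfly matrices of order $N=2^n$ have no zero entries, yet their triangular factors can be sparse. Peca-Medlin showed that complete pivoting on suitably ordered simple scalar butterfly matrices gives factors with the Sierpi\'nski pattern, which has $3^n$ nonzeros, and observed that this count survives changes in tie-breaking. We determine how sparse the factors can be, in exact arithmetic and over all row and column orders, for the four standard ensembles with independent uniform angles. For Haar-butterfly matrices, almost surely no order brings either factor below $3^n$ nonzeros. For the other three ensembles, almost surely the smallest total number of nonzeros in the two factors is $N^{\log_4 12}=N^{1.792\ldots}$, up to a factor $O(\log^2N)$. One fixed order attains this rate, while every strategy that exchanges only rows, including partial pivoting, produces at least $N^2/4$ nonzeros. Moreover, we give a simple scalar butterfly matrix with special angles whose lower triangular factor can be made polynomially sparser than the Sierpi\'nski pattern.
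\end{abstract}

\section{Introduction}

Gaussian elimination (GE) on a nonsingular matrix $A$ produces a factorization $PAQ=LU$, where $P,Q$ are permutation matrices, $L$ is unit lower triangular and $U$ is upper triangular. We call $(P,Q)$ a \textit{pivot order} for $A$ if this factorization exists. GE with partial pivoting (GEPP) and GE with complete pivoting (GECP) choose the order to keep the entries of the factors small. The order also decides how many of those entries are nonzero. Writing $\nnz$ for the number of nonzero entries of a matrix, we define the \textit{minimum fill} of $A$ by
\[
\operatorname{fill}(A)=\min\{\nnz(L)+\nnz(U): PAQ=LU\}.
\]
All arithmetic in this paper is exact.

For sparse matrices, fill has been studied for over fifty years. Nested dissection \cite{Ge73} has the optimal order of fill on square grids \cite{HMR73}, while finding the best ordering is NP-hard in general \cite{RT78,Ya81}. This theory assumes that no cancellation occurs, so for a matrix with no zero entries it predicts full factors under every order. For such a matrix every zero in the triangles of $L$ and $U$ comes from a vanishing minor, and a lower bound has to account for all the cancellation that any order could produce.

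Butterfly matrices are a natural family on which such cancellation is abundant. Parker introduced them as random preconditioners for GE \cite{Pa95}. Trogdon identified the Haar-butterfly matrices, which are Kronecker products of independent plane rotations \cite{Tr19}, and Peca-Medlin and Trogdon computed their GEPP factorizations and growth factors \cite{PT23}. GEPP on nonsimple scalar butterfly matrices is studied in \cite{GPZ26,PZ24}.

Our starting point is \cite{PM24}, where Peca-Medlin proves that a simple scalar butterfly matrix with suitably ordered angles is completely pivoted. Its GECP factors $L$ and $U^\top$ then have the pattern of the Sierpi\'nski triangle, with $3^n=N^{1.584\ldots}$ nonzeros. The experiments there reveal something further. Reordering the angles, or letting rounding errors break ties, scrambles the pattern but leaves the number of nonzeros unchanged \cite[Remark 1 and Section 2.3]{PM24}. This raises two questions. Could a different pivot order do better? How much of the sparsity remains in the three larger butterfly ensembles of that paper?

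Without triangularity, sparser factorizations are known. Every butterfly matrix is a product of two matrices with $O(N^{3/2})$ nonzeros (see, e.g., \cite{Dao22}). For Kronecker powers of a fixed $2\times2$ matrix, rectangular factors with $O(N^{1.446})$ nonzeros exist \cite{AGP23}. In a different direction, Solomonik relates butterfly factorizations to elimination on matrices of small treewidth \cite{So25}. We are not aware of earlier lower bounds on the fill of butterfly matrices over all pivot orders.

\subsection{Outline of results}

We answer both questions for the four random ensembles, which are defined in Section~\ref{sec:prelim}. The table summarizes the answers. Each entry holds almost surely, and the pivot order may depend on the matrix in any way.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
 & Haar-butterfly & the other three ensembles\\ \hline
least $\nnz(L)$; least $\nnz(U)$ & $3^n$ & $3^n$\\
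least $\nnz(L)+\nnz(U)$ & $2\cdot3^n$ & between $12^{n/2}/(40n^2)$ and $3\cdot12^{n/2}$\\
least $\nnz(L)+\nnz(U)$ with $Q=I$ & $2\cdot 3^n$ & at least $N^2/4$
\end{tabular}
\end{center}

Theorem~\ref{thm:haar} shows that the sparsity found in \cite{PM24} cannot be improved for Haar-butterfly matrices. In the other ensembles, either factor can be made as sparse as the Sierpi\'nski pattern, but for large $n$ they cannot both be. Theorem~\ref{thm:upper} gives $n+1$ fixed orders that trade the nonzeros of one factor against those of the other. Our main lower bound, Theorem~\ref{thm:lower}, shows that no order improves on this trade by more than a factor polynomial in $n=\log_2N$. Proposition~\ref{prop:rows} gives the quadratic bound for row pivoting. Section~\ref{sec:special} turns to special angles, and shows that the hypothesis on the angles in Theorem~\ref{thm:haar} cannot be dropped.

\section{Fill of random butterfly matrices}

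\subsection{Random butterfly matrices}\label{sec:prelim}

We follow the notation of \cite{PM24}. Let $N=2^n$ and $M=N/2$. The butterfly matrix of order $1$ is $[1]$, and a butterfly matrix of order $N\ge2$ has the form
\begin{equation}\label{eq:def}
B=\begin{bmatrix}CA_1&SA_2\\-SA_1&CA_2\end{bmatrix},\qquad C=\diag(\cos\t_y),\quad S=\diag(\sin\t_y),
\end{equation}
where $A_1,A_2$ are butterfly matrices of order $M$. We call the $M$ angles $\t_y$ the \textit{outer angles}. The matrix is \textit{scalar} if the outer angles are all equal at every stage of the recursion, and \textit{simple} if $A_1=A_2$ at every stage. Every butterfly matrix is orthogonal.

We index rows by $y\in\{0,1\}^n$ and columns by $x\in\{0,1\}^n$, with bit $n$ the most significant, and write $x_{>j}=(x_{j+1},\dots,x_n)$ and so on. Unrolling \eqref{eq:def} gives
\begin{equation}\label{eq:entries}
B(y,x)=\prod_{j=1}^n R_{\t_j(y_{<j},\,x_{>j})}(y_j,x_j),\qquad R_\t=\begin{bmatrix}\cos\t&\sin\t\\-\sin\t&\cos\t\end{bmatrix}.
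\end{equation}
The four classes differ in which arguments the angles may depend on:
\begin{center}
\begin{tabular}{lll}
simple scalar & $\B_s(N)$ & $\t_j$ is constant,\\
nonsimple scalar & $\B(N)$ & $\t_j$ depends on $x_{>j}$,\\
simple diagonal & $\B_s^{(D)}(N)$ & $\t_j$ depends on $y_{<j}$,\\
nonsimple diagonal & $\B^{(D)}(N)$ & $\t_j$ depends on both.
\end{tabular}
\end{center}
A \textit{random} member of a class has all of its free angles independent and uniform on $[0,2\pi)$. Thus the outer angles are independent of $(A_1,A_2)$, and in the nonsimple ensembles $A_1$ and $A_2$ are independent. Random members of $\B_s(N)$ are the Haar-butterfly matrices. We will often use that a matrix whose entries are trigonometric polynomials in the angles has almost surely constant rank, because each minor vanishes either identically or on a null set.

Let $B^\sharp$ be the matrix obtained from $B^\top$ by reversing the order of the bits in both indices. By \eqref{eq:entries} and $R_\t^\top=R_{-\t}$, the matrix $B^\sharp$ is again a butterfly matrix. The map $B\mapsto B^\sharp$ exchanges the ensembles $\B(N)$ and $\B_s^{(D)}(N)$ and preserves the other two. It lets us transfer statements about $L$ to statements about $U$.

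For $0\le m\le n$, define the \textit{column blocks} and \textit{row blocks} of level $m$ by
\[
I_m(x)=\{x':x'_{>m}=x_{>m}\},\qquad O_m(y)=\{y':y'_{\le m}=y_{\le m}\}.
\]
They have sizes $2^m$ and $2^{n-m}$. Splitting the product \eqref{eq:entries} after $j=\ell$ gives
\begin{equation}\label{eq:split}
B(y,x)=G_{y_{\le\ell}}(y_{>\ell},x_{>\ell})\;F_{x_{>\ell}}(y_{\le\ell},x_{\le\ell}),
\end{equation}
where each $F_b$ is a butterfly matrix of order $2^\ell$ and each $G_a$ is a butterfly matrix of order $2^{n-\ell}$. In particular, the submatrix on a row block and a column block of the same level has rank at most one. This is the familiar complementary low-rank property (see \cite{Li15}).

The first lemma is the usual block elimination for butterfly matrices (cf.\ \cite{PT23,PZ24}). We write $y\succeq x$ if $y_j\ge x_j$ for all $j$. There are $3^n$ such pairs.

\begin{lemma}\label{lem:sier}
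Let $B\in\B^{(D)}(N)$ have no angle with zero cosine. Then $B=LU$ without pivoting, and $L(y,x)=0$ unless $y\succeq x$.
\end{lemma}
\begin{proof}
If $A_i=L_iU_i$, then
\[
B=\begin{bmatrix}CL_1C^{-1}&0\\-SL_1C^{-1}&C^{-1}L_2C\end{bmatrix}
\begin{bmatrix}CU_1&CL_1^{-1}C^{-1}SA_2\\0&C^{-1}U_2\end{bmatrix},
\]
and the claim follows by induction on $n$.
\end{proof}

Our lower bounds treat one column of $L$ at a time. Let $c$ be a column index and $Z$ a set of column indices not containing $c$. We say that $f\in\mathbb R^N$ \textit{isolates $c$ from $Z$} if $B^\top f$ is nonzero at $c$ and zero on $Z$. Let $w_B(c,Z)$ be the least size of the support of such a vector.

\begin{lemma}\label{lem:iso}
Let $B$ be orthogonal and $PBQ=LU$. For each column index $c$, let $Z_c$ be the set of columns that come after $c$ in the pivot order. Then $\nnz(L)\ge\sum_c w_B(c,Z_c)$.
\end{lemma}
\begin{proof}
We have $B^\top(P^\top L)=QU^{-1}$, and $U^{-1}$ is upper triangular with nonzero diagonal. So the $k$th column of $P^\top L$ isolates the $k$th pivot column from the later ones.
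\end{proof}

\subsection{Minimum fill of Haar-butterfly matrices}

For $B=R_{\t_n}\otimes\cdots\otimes R_{\t_1}$ with no zero entries, the Kronecker product of the $2\times 2$ factorizations has $\nnz(L)=\nnz(U)=3^n$. We show that this is optimal under an explicit arithmetic condition.

\begin{theorem}\label{thm:haar}
Let $B\in\B_s(N)$, and suppose that the $2^n$ numbers
\begin{equation}\label{eq:indep}
\prod_{j\in J}\cos^2\t_j,\qquad J\subseteq\{1,\dots,n\},
\end{equation}
are linearly independent over $\mathbb Q$. Then every factorization $PBQ=LU$ has $\nnz(L)\ge3^n$ and $\nnz(U)\ge3^n$. In particular, a Haar-butterfly matrix almost surely has $\operatorname{fill}(B)=2\cdot3^n$.
\end{theorem}

For $J\subseteq\{1,\dots,n\}$, let $K(c,J)$ be the face of the cube $\{0,1\}^n$ consisting of the points that agree with $c$ outside $J$. The following proposition charges one nonzero to each face. Measuring dimension over $\mathbb Q$ is in the spirit of Shoup and Smolensky \cite{SS96}, and of lower bounds for sample spaces with prescribed marginals \cite{KM97}. Counting faces by their first vertex is a standard device for polytopes, used for example by Kalai \cite{Ka88}.

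\begin{proposition}\label{prop:faces}
Under the hypothesis of Theorem~\ref{thm:haar}, for all $c\notin Z$,
\[
w_B(c,Z)\ge\#\{J:K(c,J)\subseteq Z\cup\{c\}\}.
\]
\end{proposition}
\begin{proof}
Let $f$ isolate $c$ from $Z$, scaled so that $(B^\top f)(c)=1$. Let $b_J$ be column $c$ of $B$, with the entries in all rows $y$ having $y_j\ne c_j$ for some $j\in J$ replaced by zero. Then $b_J$ is a Kronecker product whose $j$th factor is $(\cos\t_j)e_{c_j}$ for $j\in J$ and $R_{\t_j}e_{c_j}$ for $j\notin J$. Hence $B^\top b_J$ is supported on $K(c,J)$, and its entry at $c$ is $\prod_{j\in J}\cos^2\t_j$. If $K(c,J)\subseteq Z\cup\{c\}$, it follows that
\[
\sum_{y:\ y_j=c_j\ \forall j\in J}f(y)B(y,c)=\langle f,b_J\rangle=\langle B^\top f,B^\top b_J\rangle=\prod_{j\in J}\cos^2\t_j .
\]
So all of these products lie in the rational span of the numbers $f(y)B(y,c)$ with $y\in\supp f$. The products are linearly independent, so there are at most $|\supp f|$ of them.
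\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Each of the $3^n$ faces of the cube has exactly one vertex $c$ that comes first in the column order. The face then equals $K(c,J)$ for one set $J$ and is contained in $Z_c\cup\{c\}$. Lemma~\ref{lem:iso} and Proposition~\ref{prop:faces} give $\nnz(L)\ge3^n$. The matrix $B^\top$ has angles $-\t_j$, so transposing the factorization and rescaling gives $\nnz(U)\ge3^n$. Finally, there are countably many nontrivial rational relations among the numbers \eqref{eq:indep}, and each holds with probability zero.
\end{proof}

\subsection{Minimum fill of nonsimple and diagonal butterfly matrices}

Lemma~\ref{lem:sier} gives a sparse $L$ in every class, but says nothing about $U$. Applying it to $B^\sharp$ gives a sparse $U$ instead. The two orders can be combined by starting at an interior bit and working outward. For $0\le\ell\le n$, let $P_\ell$ be the permutation matrix that sorts the indices lexicographically by the bits
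\[
\ell,\ \ell-1,\ \dots,\ 1,\ \ell+1,\ \ell+2,\ \dots,\ n,
\]
listed from most to least significant.

\begin{theorem}\label{thm:upper}
Let $B\in\B^{(D)}(N)$ have no angle with zero cosine, and let $0\le\ell\le n$. Then $P_\ell BP_\ell^\top=LU$ with
\[
\nnz(L)\le3^\ell4^{n-\ell},\qquad \nnz(U)\le4^\ell3^{n-\ell}.
\]
\end{theorem}
\begin{proof}
Write an index as $(a,b)$, where $a$ consists of the first $\ell$ bits and $b$ of the rest. The new order sorts first by $a$ in the natural order, and then by $b$ in bit-reversed order. By \eqref{eq:split}, the $(a,a')$ block of the reordered matrix is $G_a\diag_b(F_b(a,a'))$.

By Lemma~\ref{lem:sier}, $F_b=L_bU_b$ with $L_b(a,a')=0$ unless $a\succeq a'$. Applying the same lemma to $G_a^\sharp$, then transposing and moving the diagonal to the upper factor, gives $G_a=L'_aU'_a$ in bit-reversed order, with $L_a'$ unit lower triangular and $\nnz(U'_a)\le3^{n-\ell}$. Define block matrices $L$ and $U$ by
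\[
L_{a,a'}=G_a\,\diag_b\big(L_b(a,a')\big)\,(U'_{a'})^{-1},\qquad U_{a,a'}=U'_a\,\diag_b\big(U_b(a,a')\big).
\]
Then $\sum_{a''}L_{a,a''}U_{a'',a'}=G_a\diag_b(F_b(a,a'))$, so $LU=P_\ell BP_\ell^\top$.

The matrix $L$ is block lower triangular with diagonal blocks $L'_a$, so it is unit lower triangular. It has at most $3^\ell$ nonzero blocks, each with $4^{n-\ell}$ entries. The matrix $U$ is block upper triangular with upper triangular diagonal blocks. Each of its $4^\ell$ blocks has at most $3^{n-\ell}$ nonzeros.
\end{proof}

The product of the two bounds is $12^n$ for every $\ell$. Our main result says that, outside the Haar-butterfly ensemble, this product is forced up to a power of $n$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, and let $B$ be a random member of $\B(N)$, $\B_s^{(D)}(N)$ or $\B^{(D)}(N)$. Almost surely, every factorization $PBQ=LU$ satisfies $\nnz(L)\ge3^n$, $\nnz(U)\ge3^n$, and
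\begin{equation}\label{eq:trade}
\frac{\nnz(L)}{3^\ell4^{n-\ell}}+\frac{\nnz(U)}{4^\ell3^{n-\ell}}\ge\frac1{32n^2}\qquad\text{for all }0\le\ell\le n.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:fill}
For the three ensembles of Theorem~\ref{thm:lower}, almost surely
\[
\frac{12^{n/2}}{40n^2}\le\operatorname{fill}(B)\le3\cdot12^{n/2},
\]
and every factorization $PBQ=LU$ has $\nnz(L)\nnz(U)\ge12^n/(6000n^4)$.
\end{corollary}
\begin{proof}
For $\ell=\lfloor n/2\rfloor$, both denominators in \eqref{eq:trade} lie between $\frac{\sqrt3}2\,12^{n/2}$ and $\frac2{\sqrt3}\,12^{n/2}$. Theorems~\ref{thm:upper} and \ref{thm:lower} then give the first claim.

For the second, write the left side of \eqref{eq:trade} as $\lambda_\ell+\mu_\ell$, so that $\lambda_\ell\mu_\ell=\nnz(L)\nnz(U)/12^n$. Put $\varepsilon=1/(64n^2)$. Since $\lambda_n\ge1$, there is a least $\ell$ with $\lambda_\ell\ge\varepsilon$. If $\ell=0$, then $\mu_\ell\ge1$. Otherwise \eqref{eq:trade} gives $\mu_{\ell-1}\ge\varepsilon$, and so $\mu_\ell\ge\frac34\varepsilon$. In both cases $\lambda_\ell\mu_\ell\ge\frac34\varepsilon^2$.
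\end{proof}

To prove Theorem~\ref{thm:lower}, we bound the cost of isolating a column in terms of the density of $Z$ at each scale around it. For $c\notin Z$ and $1\le j\le n$, let
\[
z_j(c,Z)=\frac{|Z\cap(I_j(c)\setminus I_{j-1}(c))|}{2^{j-1}},\qquad \pi_m(c,Z)=\prod_{j=1}^m\big(1+z_j(c,Z)\big).
\]
Thus $z_j$ is the density of $Z$ in the half of $I_j(c)$ that does not contain $c$.

\begin{proposition}\label{prop:key}
Let $B$ be a random member of $\B(N)$, $\B_s^{(D)}(N)$ or $\B^{(D)}(N)$. Almost surely, $w_B(c,Z)\ge\pi_n(c,Z)$ for all $c\notin Z$.
\end{proposition}

We first establish a rank estimate, valid in all four ensembles.

\begin{lemma}\label{lem:rank}
Let $B$ be a random member of any of the four classes. Fix a subspace $V\subseteq\mathbb R^N$ and a set $Z$ of columns. Almost surely, the map $f\mapsto(B^\top f)|_Z$ on $V$ has rank at least $(|Z|/N)\dim V$.
\end{lemma}
\begin{proof}
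Every column $b_x$ of $B$ satisfies $\mathbb E\,b_xb_x^\top=I/N$. This follows by induction from \eqref{eq:def}, since the outer angles are independent of $(A_1,A_2)$, and a uniform angle has $\mathbb E\cos^2\t=\mathbb E\sin^2\t=\frac12$ and $\mathbb E\cos\t\sin\t=0$.

Let $\Pi$ be the orthogonal projection onto $V$. The singular values of the map are at most $1$, so its rank is at least its squared Frobenius norm, which is $\sum_{x\in Z}\|\Pi b_x\|_2^2$. This sum has expectation $(|Z|/N)\dim V$, and the rank is almost surely constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We use induction on $n$, the case $n=0$ being trivial. There are finitely many pairs $(c,Z)$, so we fix one. Put $p_1=[\,C\ \ {-S}\,]$ and $p_2=[\,S\ \ C\,]$, so that
\[
B^\top f=\begin{bmatrix}A_1^\top p_1f\\A_2^\top p_2f\end{bmatrix}.
\]
Let $Z_1,Z_2$ be the parts of $Z$ in the two halves, regarded as sets of columns of $A_1,A_2$. We assume that $c$ is in the first half. The other case is the same with the subscripts exchanged. Write $z=z_n(c,Z)=|Z_2|/M$ and $\pi=\pi_{n-1}(c,Z)$. Our goal is the bound $(1+z)\pi$.

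\medskip\noindent\textit{The nonsimple ensembles.} Here we use the independence of $A_1$ and $A_2$. We prove the following stronger statement by induction: \textit{for each fixed subspace $V\subseteq\mathbb R^N$, almost surely, if $V$ contains a vector isolating $c$ from $Z$, then $\dim V\ge\pi_n(c,Z)$.} The proposition follows by letting $V$ run over the coordinate subspaces.

Let $V'=\{f\in V:(A_2^\top p_2f)|_{Z_2}=0\}$. Three facts hold almost surely.
\begin{enumerate}
\item[(i)] If $p_1V'$ contains a vector isolating $c$ from $Z_1$ for $A_1$, then $\dim p_1V'\ge\pi$. Indeed, $p_1V'$ is determined by the outer angles and $A_2$, which are independent of $A_1$. So we may condition on them and apply the inductive hypothesis.
\item[(ii)] We have $\dim V-\dim V'\ge z\dim p_2V$. This is Lemma~\ref{lem:rank} for $A_2$ and the subspace $p_2V$, after conditioning on the outer angles.
\item[(iii)] We have $\dim p_2V=\dim p_1V$. Subtracting a right angle from all the outer angles turns $p_1$ into $p_2$ and preserves their joint distribution, and both dimensions are almost surely constant.
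\end{enumerate}
Now suppose that $f\in V$ isolates $c$ from $Z$. Then $f\in V'$, and $p_1f$ isolates $c$ from $Z_1$ for $A_1$. By (i), both $\dim V'$ and $\dim p_1V$ are at least $\pi$. By (ii) and (iii),
\[
\dim V\ge\dim V'+z\dim p_1V\ge(1+z)\pi.
\]

\medskip\noindent\textit{The simple diagonal ensemble.} Now $A_1=A_2=A$, and we use instead the independence of the $M$ outer angles. Condition on $A$. By the inductive hypothesis and Lemma~\ref{lem:rank}, we may assume that $w_A(c,Z_1)\ge\pi$, and that $\rank A[\Omega,Z_2]\ge z|\Omega|$ for every set $\Omega$ of rows. We may also assume that no outer angle has zero sine or cosine.

Let $f=(f_1,f_2)$ isolate $c$ from $Z$, with $(B^\top f)(c)=1$. Put $u_i=p_if$ and $\Omega_i=\supp u_i$. Let $T$ be the set of $y\in\{0,1\}^{n-1}$ for which exactly one of $f_1(y),f_2(y)$ is nonzero. The pair $(u_1(y),u_2(y))$ is a rotation of $(f_1(y),f_2(y))$, so
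\begin{equation}\label{eq:suppf}
|\supp f|=2|\Omega_1\cup\Omega_2|-|T|.
\end{equation}
For $y\in T$ we also have $u_1(y)\ne0$, and
\begin{equation}\label{eq:ratio}
u_2(y)/u_1(y)=\tan\t_y\quad\text{or}\quad u_2(y)/u_1(y)=-\cot\t_y .
\end{equation}

Set $r_1=\rank A[\Omega_1,Z_1\cup\{c\}]$ and $r_2=\rank A[\Omega_2,Z_2]$. The vector $u_1$ lies in the affine space
\[
\mathcal U_1=\{u:\supp u\subseteq\Omega_1,\ (A^\top u)(c)=1,\ (A^\top u)|_{Z_1}=0\},
\]
of dimension $|\Omega_1|-r_1$. A solvable linear system of rank $r_1$ has a solution with at most $r_1$ nonzeros. Hence $|\Omega_1|\ge r_1\ge w_A(c,Z_1)\ge\pi$. Similarly, $u_2$ lies in the linear space
\[
\mathcal U_2=\{u:\supp u\subseteq\Omega_2,\ (A^\top u)|_{Z_2}=0\},
\]
of dimension $|\Omega_2|-r_2$, and $r_2\ge z|\Omega_2|$.

We claim that almost surely, for every such $f$,
\begin{equation}\label{eq:count}
|T|\le\dim\mathcal U_1+\dim\mathcal U_2 .
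\end{equation}
There are finitely many choices of $\Omega_1,\Omega_2,T$ and of the alternative in \eqref{eq:ratio} for each $y\in T$. Fix a choice that violates \eqref{eq:count}. The spaces $\mathcal U_1,\mathcal U_2$ then do not depend on the outer angles. The map $(u_1,u_2)\mapsto(u_2(y)/u_1(y))_{y\in T}$ is smooth on an open subset of $\mathcal U_1\times\mathcal U_2$, which has dimension less than $|T|$. Its image is therefore a null set in $\mathbb R^T$. The right sides of \eqref{eq:ratio} are independent and have densities, so they almost surely avoid this image. This proves the claim.

Combining \eqref{eq:suppf} and \eqref{eq:count}, and writing $\triangle$ for the symmetric difference, we obtain
\[
|\supp f|\ge|\Omega_1\triangle\Omega_2|+r_1+r_2\ge\pi+z\big(|\Omega_1\triangle\Omega_2|+|\Omega_2|\big)\ge\pi+z|\Omega_1|\ge(1+z)\pi.\qedhere
\]
\end{proof}

It remains to sum this bound along an arbitrary order. Given a linear order on the columns, abbreviate $z_j(c)=z_j(c,Z_c)$ and $\pi_m(c)=\pi_m(c,Z_c)$. Note that $\pi_m(c)$ depends only on the order induced on $I_m(c)$.

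\begin{lemma}\label{lem:sum}
For any linear order on the columns, and any initial segment $E$ of a column block of level $m$,
\[
\sum_{c\in E}\pi_m(c)\ge(3/2)^m|E|.
\]
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. The two halves of the block have size $h=2^{m-1}$, and they meet $E$ in initial segments of sizes $e_1$ and $e_2$. Along either half, $1+z_m(c)$ is positive and nonincreasing. Summation by parts in each half, with the inductive hypothesis applied to every initial segment, gives
\[
\sum_{c\in E}\pi_{m-1}(c)\big(1+z_m(c)\big)\ge(3/2)^{m-1}\sum_{c\in E}\big(1+z_m(c)\big).
\]
Now $h\sum_{c\in E}z_m(c)$ counts the pairs with one point in each half whose earlier point lies in $E$. These are exactly the pairs that meet $E$. Hence
\[
\sum_{c\in E}z_m(c)=e_1+e_2-\frac{e_1e_2}h\ge\max(e_1,e_2)\ge\frac{|E|}2.\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:lower}. The bound on $L$ is large unless the early pivot columns cluster in column blocks, and the bound on $U$ is large unless the early pivot rows cluster in row blocks. Clustering on both sides would make a leading submatrix singular.

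\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Almost surely, Proposition~\ref{prop:key} holds for both $B$ and $B^\sharp$. Assume this, and let $PBQ=LU$. By Lemma~\ref{lem:iso},
\begin{equation}\label{eq:Lsum}
\nnz(L)\ge\sum_c\pi_n(c),
\end{equation}
and Lemma~\ref{lem:sum} with $m=n$ gives $\nnz(L)\ge3^n$. Up to diagonal scaling, $U^\top$ is the lower factor of $B^\sharp$ for a pivot order whose columns are the pivot rows of $B$. So $\nnz(U)\ge3^n$ as well. For $n\le6$, these bounds already make the left side of \eqref{eq:trade} at least $2(3/4)^6>1/32$.

Let $n\ge7$ and fix $\ell$. Put $k=\lfloor N/(2n^2)\rfloor$. Then $k\ge1$, and hence $k\ge N/(4n^2)$. Let $X$ and $Y$ be the first $k$ pivot columns and rows, so that $B[Y,X]$ is nonsingular.

Let $X^*$ be the union of all column blocks of level at least $\ell$ in which $X$ has density greater than $1/n$. Two column blocks are either nested or disjoint, so summing over the maximal ones gives $|X^*|\le nk$. Likewise, let $Y^*$ be the union of all row blocks of level at most $\ell$ in which $Y$ has density greater than $1/n$. Then $|Y^*|\le nk$.

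Both $X^*$ and $Y^*$ are unions of blocks of level $\ell$. By the rank-one property following \eqref{eq:split},
\[
\rank B[Y^*,X^*]\le\frac{|Y^*|}{2^{n-\ell}}\cdot\frac{|X^*|}{2^\ell}\le\frac{n^2k^2}N\le\frac k2 .
\]
Deleting a row or column lowers the rank by at most one, and $B[Y,X]$ has rank $k$. Therefore
\begin{equation}\label{eq:light}
|X\setminus X^*|+|Y\setminus Y^*|\ge\frac k2\ge\frac N{8n^2}.
\end{equation}

Let $c\in X\setminus X^*$ and $j>\ell$. Every column that precedes $c$ belongs to $X$, and $|X\cap I_j(c)|\le2^j/n$. Thus $z_j(c)\ge1-2/n$, and
\[
\pi_n(c)\ge\pi_\ell(c)\,2^{n-\ell}\Big(1-\frac1n\Big)^{n}\ge\frac14\,2^{n-\ell}\,\pi_\ell(c).
\]
The set $X\setminus X^*$ is a disjoint union of initial segments of column blocks of level $\ell$. So \eqref{eq:Lsum} and Lemma~\ref{lem:sum} give
\[
\nnz(L)\ge\frac14\,2^{n-\ell}\Big(\frac32\Big)^\ell|X\setminus X^*|=\frac{3^\ell4^{n-\ell}}{4N}\,|X\setminus X^*|.
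\]
The row blocks of $B$ of level $m$ are the column blocks of $B^\sharp$ of level $n-m$. The same argument for $B^\sharp$, with $n-\ell$ in place of $\ell$, therefore gives
\[
\nnz(U)\ge\frac{4^\ell3^{n-\ell}}{4N}\,|Y\setminus Y^*|.
\]
Together with \eqref{eq:light}, these two inequalities yield \eqref{eq:trade}.
\end{proof}

The balanced order in Theorem~\ref{thm:upper} moves columns as well as rows. This is necessary for subquadratic fill.

\begin{proposition}\label{prop:rows}
For the three ensembles of Theorem~\ref{thm:lower}, almost surely every factorization $PB=LU$ has $\nnz(U)\ge N^2/4$. In particular, this holds for GEPP.
\end{proposition}
\begin{proof}
Almost surely $B$ has no zero entries. In the first $M$ columns of \eqref{eq:def}, the two rows $(y,0)$ and $(y,1)$ are proportional for each $y\in\{0,1\}^{n-1}$. So the first $M$ pivot rows contain exactly one row from each pair. After rescaling, these rows form the matrix $P'[\,A_1\ \ DA_2\,]$, where $P'$ is a permutation matrix and $D=\diag(t_y)$ with $t_y\in\{\tan\t_y,-\cot\t_y\}$. There are finitely many choices of $P'$ and of these alternatives, so we fix one.

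If $P'A_1=L'U'$, then the upper right $M\times M$ block of $U$ is $(L')^{-1}P'DA_2$, up to row scaling. Each of its entries has the form $v^\top Da$, where $v\ne0$ is determined by $A_1$ and $a$ is a column of $A_2$.

In the nonsimple ensembles, $A_2$ is independent of the nonzero vector $Dv$. Lemma~\ref{lem:rank}, applied to the line spanned by $Dv$ and a single column, shows that $v^\top Da\ne0$ almost surely. In the simple diagonal ensemble, condition on $A_1=A_2$. Then $v^\top Da$ is a nonzero linear form in the independent continuous variables $t_y$, and so is again almost surely nonzero.
\end{proof}

\section{Butterfly matrices with special angles}\label{sec:special}

The lower bounds above exclude a null set of angles. Some exclusion is needed even among matrices with no zero entries, since relations between the angles can lower the exponent $\log_23=1.5849\ldots$.

\begin{proposition}\label{prop:special}
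Let $\tan^2\t=2$, let $4$ divide $n$, and let $B=\bigotimes^nR_\t$. There is a factorization $PBQ=LU$ with $\nnz(L)=80^{n/4}=N^{1.5804\ldots}$.
\end{proposition}
\begin{proof}
Kronecker products of factorizations are factorizations, so it suffices to treat $n=4$. Put $\tau=-\cot^2\t=-1/2$. Then
\[
R_\t=\begin{bmatrix}\cos\t&0\\0&-\sin\t\end{bmatrix}\begin{bmatrix}1&1\\1&\tau\end{bmatrix}\begin{bmatrix}1&0\\0&\tan\t\end{bmatrix}.
\]
Set $X_j=\tau^{x_j}$. Up to nonzero scalings of rows and columns, $(B^\top f)(x)$ is the multilinear polynomial $\sum_yf(y)\prod_jX_j^{y_j}$, whose monomials correspond to the support of $f$. Let $\varphi_{ij}=(X_i-\tau)(X_j-1)$, which is nonzero exactly when $(x_i,x_j)=(0,1)$. Consider the following points and polynomials.
\begin{center}
\begin{tabular}{r|cllc}
$i$ & $x_1x_2x_3x_4$ & polynomial $g_i$ & new monomial & terms\\ \hline
1&0000&$X_1X_3$&$X_1X_3$&1\\
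2&1100&$(X_1-1)X_3$&$X_3$&2\\
3&0011&$X_1(X_3-1)$&$X_1$&2\\
4&1111&$X_1+X_3-2X_1X_2X_3X_4$&$X_1X_2X_3X_4$&3\\
5&1000&$(X_1-X_2)X_3$&$X_2X_3$&2\\
6&1011&$(X_1-X_2)(X_3-1)$&$X_2$&4\\
7&0010&$X_1(X_3-X_4)$&$X_1X_4$&2\\
8&1110&$(X_1-1)(X_3-X_4)$&$X_4$&4\\
9&1010&$(X_1-X_2)(X_3-X_4)$&$X_2X_4$&4\\
10&0100&$\varphi_{12}X_3$&$X_1X_2X_3$&4\\
11&0110&$\varphi_{12}(X_3-X_4)$&$X_1X_2X_4$&8\\
12&0001&$X_1\varphi_{34}$&$X_1X_3X_4$&4\\
13&1001&$(X_1-X_2)\varphi_{34}$&$X_2X_3X_4$&8\\
14&0111&$\varphi_{12}X_3(X_4-1)$&$X_3X_4$&8\\
15&1101&$X_1(X_2-1)\varphi_{34}$&$X_1X_2$&8\\
16&0101&$\varphi_{12}\varphi_{34}$&$1$&16
\end{tabular}
\end{center}
Each $g_i$ is nonzero at point $i$ and vanishes at all earlier points. For $i\ne4$ this can be read off from the factors. The values of $g_4$ at the first four points are $0$, $1+\tau-2\tau^2=0$, $1+\tau-2\tau^2=0$ and $2\tau-2\tau^4=-9/8$. Moreover, each $g_i$ contains exactly one monomial that does not occur in an earlier polynomial.

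Order the columns of $B$ by the points, and the rows by the new monomials, both from $i=16$ down to $i=1$. Let the columns of $W$ be the vectors $f$ corresponding to $g_{16},\dots,g_1$, with their entries in the new row order. Then $W$ is lower triangular, and $V=(PBQ)^\top W$ is upper triangular with nonzero diagonal. Thus $PBQ=WV^{-1}$. Scaling the columns of $W$ gives a unit lower triangular factor, whose number of nonzeros is the sum of the last column of the table, namely $80$.
\end{proof}

We make no claim about the factor $U$ in this example.

\begin{remark}
Theorem~\ref{thm:upper} applies to every butterfly Hadamard matrix $H$ of \cite{PM24}, since all of its angles are odd multiples of $\pi/4$. Hence $\operatorname{fill}(H)\le3\cdot12^{n/2}$. Our lower bounds do not cover these matrices. An elementary bound is available when the entries of $L$ have magnitude at most $1$, as under GEPP or GECP. The diagonal of $(PHQ)^\top L=NU^{-1}$ then shows that column $k$ of $L$ has at least $N/|U_{kk}|$ nonzeros. Since $\prod_k|U_{kk}|=N^{N/2}$, the inequality of arithmetic and geometric means gives $\nnz(L)\ge N^{3/2}$.
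\end{remark}

\section{Conclusions and future directions}

We determined the almost sure exponent of the minimum fill in all four random butterfly ensembles. It is $\log_23$ for Haar-butterfly matrices, where the Sierpi\'nski pattern is exactly optimal. It is $\log_412$ for the other three, where the order that starts at the middle bit is optimal up to a factor $O(\log^2N)$.

Several questions remain. We do not know whether the factor $n^2$ in Corollary~\ref{cor:fill} can be removed. Nor do we know whether some pivot order gives the Sylvester Hadamard matrix a factor with fewer than $3^n$ nonzeros, or how far special angles can lower the exponent in Proposition~\ref{prop:special}. Finally, the orders of Theorem~\ref{thm:upper} ignore the sizes of the pivots, and we have not bounded their growth factors. It would be interesting to know whether fill $N^{\log_412+o(1)}$ and small growth can be achieved together.

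\end{document}
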